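# Best m-term Approximation and Optimal Schauder Bases in Besov and Lizorkin-Triebel Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hansen and Sickel found the widths of best $m$-term wavelet approximation for embeddings $Y\hookrightarrow X$ of Besov and Lizorkin-Triebel spaces on $\mathbb R^d$. We determine how far another Schauder basis of $X$ can improve their rates, whenever the wavelet widths tend to zero and $X$ is $L_1$ or has indices $1\le p,q<\infty$. For limiting embeddings nothing can be gained if $X$ is reflexive or $X=B^s_{1,1}$. For all the other targets a power of $m$ is gained, and we find this power. It is attained except in $B^s_{1,q}$, $1<q<\infty$, where an arbitrarily slowly growing factor must be lost. In particular, a suitable basis of $L_1$ improves the wavelet rates by the factor $1/m$, and no basis does better.

## 1 Introduction

Let $\Psi$ be a Schauder basis of a Banach space $X$, and let $\Sigma_m(\Psi)$ be the set of linear combinations of at most $m$ of its members. For a quasi-Banach space $Y\hookrightarrow X$ we study
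$$\sigma_m(f,\Psi):=\inf_{g\in\Sigma_m(\Psi)}\|f-g\|_X,\qquad \sigma_m(Y,X,\Psi):=\sup_{\|f\|_Y\le1}\sigma_m(f,\Psi).$$
Hansen and Sickel [7] computed the order of these widths for a wavelet basis $\Phi$ and spaces of Besov or Lizorkin-Triebel type. Their embeddings on $\mathbb R^d$ are not compact, yet the widths usually decay polynomially. For instance,
$$\sigma_m\big(F^{d(1/p_0-1/p)}_{p_0,q},L_p,\Phi\big)\asymp m^{-1/p_0+1/p},\qquad 0<p_0<p,\quad 1\le p<\infty. \tag{1}$$
They explicitly leave aside the choice of an optimal basis. That choice is our subject.

Earlier work on optimal bases restricts the competitors, see the survey [11]. Kashin [8] and Donoho [5] admit orthonormal bases, and Dahlke, Novak and Sickel [3] admit Riesz bases. DeVore, Petrova and Temlyakov [4] treat greedy bases of $L_p$, and Bednorz [2] treats unconditional bases. In each case a basis adapted to the class, such as a wavelet basis, is optimal. But $L_1$ has no unconditional basis, so already (1) calls for a wider competition.

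We admit all Schauder bases, and the outcome depends on $X$. For $p>1$ no basis improves (1). For $p=1$ the best order is $m^{-1/p_0}$, a full power of $m$ below the wavelet rate. The same basis of $L_1$ approximates the unit ball of the local Hardy space with order $m^{-1/2}$, although the wavelet widths of this ball do not tend to zero. We know of no earlier determination of best-basis rates over all Schauder bases for these embeddings.

The construction cuts the wavelet series of $f$ into $m$ small blocks and replaces each block by a single new basis element. The errors of these replacements telescope. The total error is therefore comparable to the norm of one block.

Several ingredients are classical. We use a tree version of the difference basis of $\ell_1$; tree-indexed systems in $\ell_1$ go back at least to Lindenstrauss [10]. Building a basis on a direct sum and pulling it back is a familiar device, see e.g. [6]. The lower bounds use the Bessaga-Pełczyński selection argument [1] and, as in [8], the vertices of a cube.

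Section 2 contains the results on function spaces, and Section 3 an abstract theorem behind the upper bounds. The proofs follow in Section 4.

### Notation

A basis always means a Schauder basis. We write $P_n$ for its partial sum operators and $\kappa:=\sup_n\|P_n\|$ for its constant. The coordinate projection $P_I$ onto an interval $I\subset\mathbb N$ has norm at most $2\kappa$. The support of a vector is the set of indices of its nonzero coefficients. Constants in $\lesssim$ and $\asymp$ may depend on the spaces and the bases, but not on $m$ or $f$. We put $1/p'=1-1/p$.

Function spaces are taken on $\mathbb R^d$. The system $\Phi$ is a real, compactly supported, orthonormal tensor product wavelet basis of class $C^1$, in its homogeneous or inhomogeneous version. As in [7], it is assumed regular enough to characterize the Besov and Lizorkin-Triebel spaces in the statement at hand.

## 2 The widths of best m-term approximation for optimal bases

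Throughout, $X$ is $B^{s_1}_{p_1,q_1}$ or $F^{s_1}_{p_1,q_1}$ with $1\le p_1,q_1<\infty$, or else $X=L_1$. In the last case we set $s_1=0$ and $p_1=1$.

### 2.1 Limiting embeddings

Let $Y$ be $B^{s_0}_{p_0,q_0}$ or $F^{s_0}_{p_0,q_0}$ with $0<p_0<p_1$ and $0<q_0\le\infty$. The spaces may be both homogeneous or both inhomogeneous, with $L_1$ allowed in either setting. We omit the dots. Put $u_i:=q_i$ if the corresponding space is a Besov space, and $u_i:=p_i$ otherwise. Define
$$r:=\min\Big(\frac1{p_0}-\frac1{p_1},\ \frac1{u_0}-\frac1{u_1}\Big),\qquad \rho:=\min\Big(\frac1{p_0},\frac1{u_0}\Big).$$
We call $(Y,X)$ *admissible* if $s_0-d/p_0=s_1-d/p_1$ and $r>0$. These are the limiting embeddings whose wavelet widths tend to zero. For them, Theorems 1-4 and 6 of [7] give
$$\sigma_m(Y,X,\Phi)\asymp m^{-r}. \tag{2}$$

**Remark 1.** For $X=L_1$ the upper bound in (2) follows from $B^0_{1,1}\hookrightarrow L_1$, and the lower bound from (7) below. In particular, the exponent in formula (15) of [7] should be read with $\max(p_0,q_0)$ in place of $p_0$.

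We start with the targets for which (2) cannot be improved.

**Theorem 1.** *Let $(Y,X)$ be admissible. Suppose that $1<p_1,q_1<\infty$ or that $X=B^{s_1}_{1,1}=F^{s_1}_{1,1}$. Then every basis $\Psi$ of $X$ satisfies*
$$\sigma_m(Y,X,\Psi)\gtrsim m^{-r}.$$

For the remaining targets, $r$ is replaced by the strictly larger exponent $\rho$.

**Theorem 2.** *Let $X$ be one of the spaces*
$$L_1,\qquad F^{s}_{1,q},\qquad F^{s}_{p,1},\qquad B^{s}_{p,1},\qquad 1<p,q<\infty .$$
(i) *If $(Y,X)$ is admissible, every basis $\Psi$ of $X$ satisfies $\sigma_m(Y,X,\Psi)\gtrsim m^{-\rho}$.*

(ii) *There is a basis $\Psi_*$ of $X$, depending only on $X$ and $\Phi$, such that*
$$\sigma_m(Y,X,\Psi_*)\asymp m^{-\rho}$$
*for every $Y$ characterized by $\Phi$ for which $(Y,X)$ is admissible.*

One family of targets is left. There no best basis exists.

**Theorem 3.** *Let $X=B^s_{1,q}$ with $1<q<\infty$, let $(Y,X)$ be admissible, and let $(\omega_m)$ be a sequence of positive numbers. A basis $\Psi$ of $X$ with*
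$$\sigma_m(Y,X,\Psi)\lesssim \omega_m\,m^{-\rho}$$
*exists if and only if $\omega_m\to\infty$.*

**Remark 2.** For Lizorkin-Triebel targets the wavelet rate does not depend on $q_1$, see [7, Remark 2]. The optimal rate does. If $p_1>1$, wavelets can be beaten exactly when $q_1=1$. If $p_1=1$, they can be beaten exactly when $q_1>1$.

### 2.2 Non-limiting embeddings of inhomogeneous spaces

Now suppose that the spaces are inhomogeneous and
$$p_0<p_1,\qquad s_0-d/p_0>s_1-d/p_1. \tag{3}$$
Then (2) holds with $r=1/p_0-1/p_1$, see [7, Theorem 6].

**Theorem 4.** *Theorems 1-3 hold for the pairs (3), with $r:=1/p_0-1/p_1$ and $\rho:=1/p_0$, after one change: the target $B^{s_1}_{1,1}$ moves from Theorem 1 to Theorem 2.*

### 2.3 Further classes in $L_1$

The basis $\Psi_*$ of $L_1$ is also optimal for compact classes, and for some classes on which wavelets give no decay. For a nonempty bounded open set $\Omega$, let $Y_\Omega$ consist of the elements of $Y$ supported in $\overline\Omega$.

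**Theorem 5.** *Let $\Psi_*$ be the basis of $L_1(\mathbb R^d)$ constructed for Theorem 2 from the inhomogeneous system $\Phi$.*

(i) *Let $Y$ be $B^s_{p,q}$ or $F^s_{p,q}$, where $0<p,q\le\infty$ ($p<\infty$ for $F$) and $s>d(1/p-1)_+$. Then*
$$\sigma_m(Y_\Omega,L_1,\Psi_*)\asymp m^{-s/d-1}.$$

(ii) *For $1\le q\le2$ we have $\sigma_m(F^0_{1,q},L_1,\Psi_*)\asymp m^{-1/q}$.*

*Both lower bounds hold for every basis of $L_1(\mathbb R^d)$.*

**Remark 3.** (i) The corresponding wavelet widths have order $m^{-s/d}$ and $1$, respectively.

(ii) The gain concerns the number of terms. The selected indices can be extremely large, and no gain in coding length is claimed.

## 3 Approximation with the error of one block

For a basis $\mathcal B$ put
$$\beta_m(f,\mathcal B):=\sup\ \min_{1\le l\le m}\|P_{I_l}f\|,$$
where the supremum runs over pairwise disjoint finite intervals $I_1,\dots,I_m$. This quantity decreases with $m$, and it depends only on the ordered sequence of nonzero terms in the expansion of $f$. An element of $\Sigma_m(\mathcal B)$ vanishes on one of any $m+1$ disjoint intervals. Hence
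$$\sigma_m(f,\mathcal B)\ge(2\kappa)^{-1}\beta_{m+1}(f,\mathcal B). \tag{4}$$
Usually this estimate is very crude. A suitable copy of $\ell_1$ allows us to reverse it by changing the basis.

**Theorem 6.** *Let $X$ be any Banach space with a basis $\mathcal B$. Let $(w_n)$ be a bounded sequence of finitely supported vectors, with biorthogonal functionals satisfying $\sum_n|w_n^*(f)|\lesssim\|f\|$. Then $X$ has a basis $\Psi$ such that*
$$\sigma_{3m}(f,\Psi)\lesssim\beta_{m+1}(f,\mathcal B)+2^{-m}\sup_n n\,|w_n^*(f)|,\qquad f\in X,\ m\in\mathbb N .$$

## 4 Proofs

### 4.1 Wavelets and sequence spaces

Write $\psi_\lambda=2^{jd/2}\psi^\iota(2^j\cdot-k)$ for $\lambda=(j,k,\iota)$, and let $\nabla_j$ be the set of indices of level $j$. In the homogeneous case $j\in\mathbb Z$. In the inhomogeneous case $j\ge0$, and the scaling functions are counted in $\nabla_0$. Let $\chi_\lambda$ be the characteristic function of $Q_\lambda=2^{-j}(k+[0,1)^d)$. We normalize by
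$$e_\lambda:=2^{-j(s_1-d/p_1+d/2)}\psi_\lambda,\qquad a_\lambda(f):=2^{j(s_1-d/p_1+d/2)}\langle f,\psi_\lambda\rangle .$$
If $s-d/p=s_1-d/p_1$, the wavelet characterizations [7, Propositions 1-4] identify $B^s_{p,q}$ and $F^s_{p,q}$ with the sequence spaces given by
$$\|a\|_{b_{p,q}}=\Big(\sum_j\Big(\sum_{\lambda\in\nabla_j}|a_\lambda|^p\Big)^{q/p}\Big)^{1/q},\qquad 
\|a\|_{f_{p,q}}=\Big\|\Big(\sum_\lambda|a_\lambda|^q|Q_\lambda|^{-q/p}\chi_\lambda\Big)^{1/q}\Big\|_{L_p}.$$
We use these expressions as norms. From [7, Lemma 1 and Theorem 8] we take
$$\ell_v\hookrightarrow f_{p,q}\quad(v<p),\qquad f_{p,q}\hookrightarrow\ell_{p,\infty},\qquad f_{1,q}\hookrightarrow b_{\infty,1}. \tag{5}$$
Since also $b_{p,q}\hookrightarrow\ell_{\max(p,q)}$, every admissible pair satisfies $Y\hookrightarrow\ell_{1/\rho,\infty}$. If $X=L_1$, then $\rho>1$, and an element of $Y$ is identified with its wavelet series, which converges absolutely in $L_1$.

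For $X\ne L_1$, any enumeration of $\Phi$ is a basis with constant $1$. For $L_1$ the order matters. Let $\phi$ be the scaling function on $\mathbb R^d$ and
$$K_j(x,y):=2^{jd}\sum_k\phi(2^jx-k)\phi(2^jy-k).$$
Then $\sup_{j,y}\|K_j(\cdot,y)\|_{L_1}<\infty$. The difference $K_{j+1}-K_j$ is the sum of $\psi_\lambda(x)\psi_\lambda(y)$ over the wavelets of level $j$, scaling functions excluded. The operators with kernels $K_j$ tend strongly to the identity of $L_1$ as $j\to\infty$. On functions of integral zero they tend to $0$ as $j\to-\infty$. For these standard facts see [13].

**Lemma 1.** *In a suitable order, the inhomogeneous system $\Phi$ is a basis of $L_1$. So is the homogeneous system, once a function of integral $1$ is placed in front of it.*

*Proof.* Completeness follows from the facts just recalled. Choose $R$ such that $\psi_\lambda(y)\neq0$ implies $|y-2^{-j}k|\le R2^{-j}$. Order the indices by increasing values of
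$$H(\lambda):=|2^{-j}k|+4R\,2^{|j|}.$$
Fix an initial segment $\Lambda$ and a point $y$, and consider only those $\lambda$ with $\psi_\lambda(y)\ne0$. They satisfy $H(\lambda)-|y|\in[3R2^{|j|},5R2^{|j|}]$, and these intervals are disjoint for different $|j|$. So there is $n\ge0$ such that $\Lambda$ contains all those with $|j|<n$ and none with $|j|>n$.

Consequently $\sum_{\lambda\in\Lambda}\psi_\lambda(y)\psi_\lambda$ equals $0$, $K_n(\cdot,y)$ or $K_n(\cdot,y)-K_{1-n}(\cdot,y)$, plus boundedly many terms of bounded $L_1$-norm. The partial sum operators are therefore uniformly bounded. ∎

**Lemma 2.** (i) *If $0<\tau<v<\infty$ and $\ell_v\hookrightarrow X$, then $\beta_m(f,\Phi)\lesssim m^{-1/\tau}\|f\|_{\ell_{\tau,\infty}}$.*

(ii) *If $(Y,X)$ is admissible, then $\beta_m(f,\Phi)\lesssim m^{-\rho}\|f\|_Y$.*

*Proof.* Let $f$ have norm one in the respective space, and let $I_1,\dots,I_m$ be disjoint.

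*Step 1.* At least $m/2$ of the intervals avoid the $\lfloor m/2\rfloor$ largest coefficients. The other coefficients satisfy $\sum|a_\lambda|^v\lesssim m^{1-v/\tau}$. Thus on one interval this sum is $\lesssim m^{-v/\tau}$, which proves (i).

*Step 2.* Let $Y=f_{p_0,q_0}$. Since $r>0$, there is $v>p_0$ with $\ell_v\hookrightarrow X$. Apply (i) and (5).

Let $Y=b_{p_0,q_0}$ and $t=\max(p_0,q_0)$. Minkowski's inequality and $\ell_{p_0}\hookrightarrow\ell_t$ give $\sum_l\|P_{I_l}f\|_Y^t\le1$. Now use $Y\hookrightarrow X$. ∎

### 4.2 Estimates from below

We use two test sequences $e_i=e_{\lambda_i}$, modelled on the examples in [7, 4.6.1]. In both, the supports are pairwise disjoint, and so are the cubes $Q_{\lambda_i}$.

- The first lies on a single level. For it we put $(v_0,v_1):=(p_0,p_1)$.
- The second has pairwise different levels. For it we put $(v_0,v_1):=(u_0,u_1)$.

With $a_i:=a_{\lambda_i}$, every admissible pair satisfies
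$$\Big\|\sum c_ie_i\Big\|_Y=\|c\|_{v_0},\qquad \|e_i\|_X\asymp1, \tag{6}$$
$$\|(a_i(f))_i\|_{v_1}\lesssim\|f\|_X. \tag{7}$$
For $X=L_1$, (7) follows from the disjointness of the supports. The numbers $r$ and $\rho$ are the minima of $1/v_0-1/v_1$ and of $1/v_0$ over the two sequences.

**Lemma 3.** *Let $\Psi$ be a basis of $X$ and $Y\hookrightarrow X$. Suppose that $\|\sum c_ix_i\|_Y\lesssim\|c\|_v$ for finite sums, and that $\inf_{i\ne l}\|x_i-x_l\|_X>0$. Then there are disjoint intervals $I_i$ and a bounded sequence of functionals $g_i=g_i\circ P_{I_i}$ such that*
$$\sigma_m(Y,X,\Psi)\gtrsim \frac{m^{1-1/v}}{G_m},\qquad G_m:=\sup_{|A|=m}\|g_A\|,\quad g_A:=\sum_{i\in A}g_i. \tag{8}$$
*The same holds for every subsequence of $(g_i)$. In particular, $\sigma_m(Y,X,\Psi)\gtrsim m^{-1/v}$.*

*Proof.* The sequence $(x_i)$ is bounded in $X$. Pass to a subsequence along which each $\Psi$-coefficient converges. The differences $y_i:=x_{2i}-x_{2i-1}$ then tend to zero coefficientwise, and $\|y_i\|\ge 3c$ for some $c>0$.

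After a further selection there are successive intervals with $\|y_i-P_{I_i}y_i\|\le\eta2^{-i}$, where $\eta:=c/(4\kappa)$. By the Hahn-Banach theorem we find $g_i=g_i\circ P_{I_i}$ with $g_i(y_i)=1$ and $\|g_i\|\le\kappa/c$.

Let $f$ be the sum of any $2m$ of the $y_i$. Then $\|f\|_Y\lesssim m^{1/v}$, and $|g_i(f)-1|\le1/4$ for each of these indices. Given $h\in\Sigma_m(\Psi)$, we have $g_i(h)=0$ on a set $A$ of $m$ such indices. Hence $m/2\le|g_A(f-h)|\le G_m\|f-h\|$. The last assertion follows from $G_m\le mG_1$. ∎

Applied to the test sequences, Lemma 3 proves **Theorem 2(i)**.

We record one more estimate. If $\|e_\lambda\|_X=1$ and $\sigma_n(e_\lambda,\Psi)<\varepsilon\le1$, then
$$|g_A(e_\lambda)|\le2nG_1+\varepsilon\|g_A\|. \tag{9}$$
Indeed, the approximant has norm at most $2$, and at most $n$ of the $g_i$ are nonzero on it.

#### 4.2.1 Proof of Theorem 1

Use the test sequence with $1/v_0-1/v_1=r$.

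*Step 1.* Let $1<p_1,q_1<\infty$. Then $X$ is reflexive. By James' theorem [1, Section 3.2], $\|a-a\circ P_n\|\to0$ for every $a\in X^*$. By (7), $\|a_i\circ P_n\|\to0$ as $i\to\infty$ for fixed $n$. Given $m$, we can therefore pass to a subsequence and find disjoint intervals with
$$\|a_i-a_i\circ P_{I_i}\|\le 1/(8m).$$
Let $f=e_1+\dots+e_{2m}$. It suffices to consider $h\in\Sigma_m(\Psi)$ with $\|h\|\le2\|f\|\le4m$. For at least $m$ indices $i\le 2m$ we have $P_{I_i}h=0$, and so $|a_i(f-h)|\ge1/2$. By (7), $\|f-h\|\gtrsim m^{1/v_1}$. Now use (6).

*Step 2.* Let $X=b_{1,1}=\ell_1$. We may assume that the widths tend to zero. Since $\|e_\lambda\|_Y=1$, there is $n$ with $\sigma_n(e_\lambda,\Psi)<1/2$ for all $\lambda$. Here $\|g_A\|=\sup_\lambda|g_A(e_\lambda)|$, so (9) gives $G_m\le4nG_1$. The claim follows from (8), because $v_1=1$. ∎

#### 4.2.2 Necessity in Theorem 3

We show that $m^\rho\sigma_m(Y,X,\Psi)\to\infty$ for every basis. Again we may assume that the widths tend to zero. Apply Lemma 3 to the test sequence with $1/v_0=\rho$. It suffices to prove $G_m=o(m)$ for a subsequence of $(g_i)$.

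On a fixed level the $e_\lambda$ are bounded in $Y$. Hence (9) gives
$$\alpha_{m,j}:=\frac1m\sup_{|A|=m}\ \sup_{\lambda\in\nabla_j}|g_A(e_\lambda)|\longrightarrow0\qquad(m\to\infty)$$
for each $j$. Put $\gamma_i(j):=\sup_{\lambda\in\nabla_j}|g_i(e_\lambda)|$. Since $X^*=\ell_{q'}(\ell_\infty)$, the sequence $(\gamma_i)$ is bounded in $\ell_{q'}$.

Pass to a subsequence converging coordinatewise to some $\gamma\in\ell_{q'}$. Select again so that the $\gamma_i-\gamma$ are within $2^{-i}$ of disjointly supported vectors. Then $d_A:=\sum_{i\in A}(\gamma_i-\gamma)$ satisfies $\|d_A\|_{q'}\lesssim m^{1/q'}$ for $|A|=m$. Moreover,
$$\sup_{\lambda\in\nabla_j}|g_A(e_\lambda)|\le m\min\big(\alpha_{m,j},\gamma(j)\big)+|d_A(j)|.$$
By dominated convergence,
$$G_m/m\le\big\|\big(\min(\alpha_{m,j},\gamma(j))\big)_j\big\|_{q'}+Cm^{-1/q}\longrightarrow0 .\qquad∎$$

### 4.3 Adding a tree to a basis

Let $Z$ be a Banach space with a basis $\mathcal B=(b_n)$ of constant $\kappa$. Fix $1\le q<\infty$, $0<\theta\le1$ and $M\in\mathbb N_0$. For each nonempty finite set $A\subset\mathbb N$, choose a finite $2^{-\max A}$-net $\mathcal U_A$ in the unit ball of $\operatorname{span}\{b_n:n\in A\}$.

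A *chain* is a nonempty finite sequence
$$\nu=\big((A_1,y_1),\dots,(A_l,y_l)\big),\qquad M<\min A_1,\quad \max A_i<\min A_{i+1},\quad y_i\in\mathcal U_{A_i}.$$
Its support is $A_1\cup\dots\cup A_l$, and $\nu|i$ denotes its first $i$ entries. Let $W$ be the $\ell_1$-space over the set of all chains, with unit vectors $\delta_\nu$, and put $\delta_{\nu|0}:=0$. In $Z\oplus_qW$ define
$$t_\nu:=\theta y_l+\delta_\nu-\delta_{\nu|(l-1)}.$$
Then
$$\delta_\nu=\sum_{i=1}^l\big(t_{\nu|i}-\theta y_i\big). \tag{10}$$
For each $n$ only finitely many chains have $\max A_l=n$. Insert their vectors $t_\nu$, in any order, between $b_n$ and $b_{n+1}$. Call the resulting sequence $\widehat{\mathcal B}$.

**Proposition 1.** (i) *$\widehat{\mathcal B}$ is a basis of $Z\oplus_qW$ with constant at most $(1+\theta)\kappa$.*

(ii) *Let $z\in Z$ and $\gamma>\beta_{m+1}(z,\mathcal B)$. There is $g\in\Sigma_{M+2m}(\widehat{\mathcal B})$ with $\|z-g\|\le3\gamma/\theta$. It involves only vectors $b_n$ with $n\in\operatorname{supp}z$ and vectors $t_\nu$ with $\operatorname{supp}\nu\subset\operatorname{supp}z$.*

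*Proof.* Here $P_n$ and $P_I$ refer to $\mathcal B$.

*Step 1.* Each $t_\nu$ contains the coordinate $\delta_\nu$, which occurs in no earlier member of $\widehat{\mathcal B}$. So the system is linearly independent. By (10) its span is dense.

Let $S$ be a partial sum operator on this span, and let $b_n$ be the last member of $\mathcal B$ that it retains. Then $S=P_n$ on the span of $\mathcal B$. Suppose that $S$ retains exactly $i$ of the vectors $t_{\nu|1},\dots,t_{\nu|l}$. If $i=l$, then $S\delta_\nu=\delta_\nu$. Otherwise $P_n$ fixes $y_1,\dots,y_i$ and annihilates $y_{i+2},\dots,y_l$, so (10) gives
$$S\delta_\nu=\delta_{\nu|i}-\theta P_ny_{i+1}.$$
Because $W$ is an $\ell_1$-space, it follows that
$$S(z+w)=(P_nz+Dw)+Ew,\qquad \|D\|_{W\to W}\le1,\quad\|E\|_{W\to Z}\le\theta\kappa .$$
Thus $\|S\|\le(1+\theta)\kappa$, which proves (i).

*Step 2.* Put $n_0:=M$, and let $n_i$ be the least $n>n_{i-1}$ with $\|P_{(n_{i-1},n]}z\|>\gamma$. This process stops after $l\le m$ steps, and then $\|z-P_{n_l}z\|\le\gamma$. If $l=0$, take $g=P_Mz$.

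Otherwise let $A_i:=\operatorname{supp}z\cap(n_{i-1},n_i]$ and $z_i:=P_{(n_{i-1},n_i)}z$. By minimality, $n_i\in A_i$ and $\|z_i\|\le\gamma$. Choose $y_i\in\mathcal U_{A_i}$ with $\|z_i-\gamma y_i\|\le\gamma2^{-n_i}$. This defines a chain $\nu$. Put
$$g:=P_Mz+\sum_{i=1}^lP_{\{n_i\}}z+\frac\gamma\theta\sum_{i=1}^lt_{\nu|i}.$$
By (10),
$$z-g=(z-P_{n_l}z)+\sum_{i=1}^l(z_i-\gamma y_i)-\frac\gamma\theta\,\delta_\nu .$$
Each of the three terms has norm at most $\gamma/\theta$. ∎

To return to the original space we use a variant of Pełczyński's absorption argument.

**Lemma 4.** *Let $X,W$ be Banach spaces, $\Pi$ a bounded projection of $X$ onto $V$, and $U:V\to V\oplus W$ an isomorphism. For $\mu>\|U^{-1}\|$, the map $Tf:=f+\mu U\Pi f$ is an isomorphism of $X$ onto $X\oplus W$.*

*Proof.* On $\ker\Pi$ it is the identity. On $V$ it equals $U(\mu+U^{-1}|_V)$, and the second factor is invertible by the Neumann series. ∎

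**Proof of Theorem 6.** Apply Proposition 1 to $X$ with $q=\theta=1$ and $M=0$. Enumerate the chains as $\nu_1,\nu_2,\dots$ We choose $n_1<n_2<\dots$ inductively and put
$$z_{2k-1}:=\delta_{\nu_k},\qquad z_{2k}:=w_{n_k}.$$
The vectors $z_1,\dots,z_k$ are known before $n_k$ is chosen, and each has a finite $\widehat{\mathcal B}$-expansion. Let $N_k$ be the sum of the lengths of these $k$ expansions, and choose $n_k\ge2^{N_k}$.

By the hypotheses, $(w_{n_k})$ is equivalent to the unit vector basis of $\ell_1$, and $\Pi f:=\sum_k w_{n_k}^*(f)w_{n_k}$ projects onto its closed span $V$. Thus $Uw_{n_k}:=z_k$ defines an isomorphism $V\to V\oplus W$. Lemma 4 gives the isomorphism
$$Tf=f+\mu\sum_kw_{n_k}^*(f)z_k .$$
The terms with $N_k\le m$ have their sum in $\Sigma_m(\widehat{\mathcal B})$. Since $(N_k)$ is strictly increasing, the other terms have total norm $\lesssim2^{-m}\sup_nn|w_n^*(f)|$. Also $\sigma_{2m}(f,\widehat{\mathcal B})\le3\beta_{m+1}(f,\mathcal B)$ by Proposition 1. Take $\Psi:=T^{-1}\widehat{\mathcal B}$. ∎

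### 4.4 Estimates from above

#### 4.4.1 Proof of Theorem 2(ii)

By Theorem 6 and Lemma 2 it suffices to find $w_n,w_n^*$ as in Theorem 6, independent of $Y$, such that $w_n^*$ decays geometrically on the unit ball of $Y$. Fix one wavelet type $\iota$. For $j\ge1$ and $k\in\mathbb Z^d$, let $D_j(k)$ consist of the $2^{jd}$ indices of this type and of level $j$ with $Q_\lambda\subset k+[0,1)^d$.

*Step 1.* Let $X=b_{p,1}$ or $X=f_{p,1}$ with $p>1$. Put
$$w_n:=2^{-nd/p}\sum_{\lambda\in D_n(0)}e_\lambda,\qquad w_n^*:=2^{-nd/p'}\sum_{\lambda\in D_n(0)}a_\lambda .$$
These are biorthogonal, and $\|w_n\|_X=1$. Hölder's inequality gives $\sum_n|w_n^*(f)|\le\|f\|_X$; it is applied on each level for $b_{p,1}$, and on the unit cube for $f_{p,1}$. With $v:=\max(1,p_0)<p$ we also have
$$|w_n^*(f)|\le2^{-nd(1/v-1/p)}\|f\|_Y .$$

*Step 2.* Let $X=f_{1,q}$ with $q>1$. For distinct $k_n\in\mathbb Z^d$ put
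$$w_n:=2^{-n/q}\sum_{j=1}^{2^n}2^{-jd}\sum_{\lambda\in D_j(k_n)}e_\lambda,\qquad w_n^*:=2^{-n/q'}\sum_{j=1}^{2^n}\sum_{\lambda\in D_j(k_n)}a_\lambda .$$
Again they are biorthogonal, and $\|w_n\|_X=1$. Hölder's inequality in $j$ yields
$$|w_n^*(f)|\le\int_{k_n+[0,1)^d}\Big(\sum_\lambda|a_\lambda(f)|^q|Q_\lambda|^{-q}\chi_\lambda\Big)^{1/q}dx ,$$
so $\sum_n|w_n^*(f)|\le\|f\|_X$. Here $\rho>1$. Hence $Y\hookrightarrow\ell_1$ and $|w_n^*(f)|\lesssim2^{-n/q'}\|f\|_Y$.

*Step 3.* Let $X=L_1$. The integer translates of $\phi$ sum to one, so $K_0(0,0)>0$. Since $K_1(0,0)=2^dK_0(0,0)$, some wavelet of level $0$, other than a scaling function, does not vanish at the origin. Let $\eta$ be its multiple with $\eta(0)=1$. Choose points $k_n\in\mathbb Z^d$ far apart and put
$$w_n:=K_{2^{n+1}}(\cdot,k_n)-K_{2^n}(\cdot,k_n),\qquad w_n^*(f):=2^{-n}\sum_{j=2^n}^{2^{n+1}-1}\int f(x)\,\eta\big(2^j(x-k_n)\big)\,dx .$$
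The $w_n$ are bounded in $L_1$. Each is the finite sum of the terms $\psi_\lambda(k_n)\psi_\lambda$ with $2^n\le j<2^{n+1}$. The function $\eta(2^j(\cdot-k_n))$ is a multiple of a wavelet of level $j$ and equals $1$ at $k_n$. Orthonormality therefore gives biorthogonality.

The functionals $w_n^*$ are represented by uniformly bounded functions with disjoint supports. Thus $\sum_n|w_n^*(f)|\lesssim\|f\|_{L_1}$. Finally, $w_n^*$ involves one coefficient per level, so
$$|w_n^*(f)|\lesssim2^{-n}\|f\|_{b_{\infty,1}}. \tag{11}$$
Since $Y\hookrightarrow\ell_1\hookrightarrow b_{\infty,1}$, the proof is complete. ∎

#### 4.4.2 Sufficiency in Theorem 3

Now $X=\ell_q(\ell_1)$ and $\omega_m\to\infty$. We use a sequence of trees, each serving a finite range of $m$.

*Step 1. Iteration.* Put $Z_0:=X$ and $\mathcal B_0:=\Phi$. Let $\mathcal B_k$ be the basis of $Z_k:=Z_{k-1}\oplus_qW_k$ obtained from $\mathcal B_{k-1}$ by Proposition 1, with $\theta=2^{-k}$ and $M=M_k$. We take $M_1<M_2<\dots$ so large that the first $M_k$ members of $\mathcal B_{k-1}$ include the first $k$ members of each of $\mathcal B_0,\dots,\mathcal B_{k-1}$.

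These $M_k$ members never move again. Hence the union of the $\mathcal B_k$ is ordered as a sequence, and each of its initial segments is an initial segment of some $\mathcal B_k$. It is a basic sequence with constant at most $\prod_k(1+2^{-k})<3$.

Choose integers $m_0<m_1<\dots$ such that $m_{k-1}\ge M_k$ and $\omega_m\ge2^k$ for all $m\ge m_{k-1}$.

*Step 2. Pruning.* Let integers $N_k\ge1$ be given; they are fixed in Step 4. Keep all of $\mathcal B_0$. Inductively, keep a vector $t_\nu$ added at stage $k$ if the support of $\nu$ consists of at most $N_k$ indices, all belonging to kept members of $\mathcal B_{k-1}$. Initial parts of kept chains are kept.

By (10), the kept vectors form a basis $\Psi'$ of
$$X\oplus_q\Big(\bigoplus_kW_k'\Big)_q ,$$
where $W_k'\cong\ell_1$ is spanned by the $\delta_\nu$ of the kept chains of stage $k$. Each such $\delta_\nu$ lies in $\Sigma_{2N_k}(\Psi')$. If $z$ is a combination of at most $N_k$ kept members of $\mathcal B_{k-1}$, Proposition 1(ii) gives
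$$\sigma_{3m}(z,\Psi')\le3\cdot2^k\beta_{m+1}(z,\Psi'),\qquad m\ge m_{k-1}. \tag{12}$$

*Step 3. The isomorphism.* Let $S_k$ be disjoint sets of levels, whose cardinalities $L_k$ are fixed in Step 4. Enumerate $\nabla_j=\{\lambda(j,n):n\in\mathbb N\}$ and put
$$w_{k,n}:=L_k^{-1/q}\sum_{j\in S_k}e_{\lambda(j,n)},\qquad w_{k,n}^*:=L_k^{-1/q'}\sum_{j\in S_k}a_{\lambda(j,n)} .$$
The $w_{k,n}$ span an isometric copy $V$ of $\ell_q(\ell_1)$. By Hölder's inequality, $\Pi f:=\sum w^*_{k,n}(f)w_{k,n}$ is a projection of norm one onto $V$.

Let $(z_{k,n})_n$ enumerate the unit vectors $\delta_\nu$ of $W_k'$ together with, if $k\ge2$, all the vectors $w_{k-1,n}$. Then $Uw_{k,n}:=z_{k,n}$ satisfies $\|U\|\le1$ and $\|U^{-1}\|\le2$. By Lemma 4,
$$Tf:=f+3\sum_{k,n}w_{k,n}^*(f)z_{k,n}$$
is an isomorphism onto the space of Step 2, with $\|T\|\le4$. Each $z_{k,n}$ has norm one and is a combination of at most $H_k:=\max(2N_k,L_{k-1})$ kept members of $\mathcal B_k$. Here $L_0:=1$.

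*Step 4. The parameters.* Let $\|f\|_Y\le1$ and $c_k:=(w_{k,n}^*(f))_n$. We claim that deleting the $l\ge0$ largest entries of $c_k$ leaves an $\ell_1$-norm of at most
$$\varepsilon(L_k)\,(l+1)^{1-\rho}, \tag{13}$$
where the function $\varepsilon$ depends only on $(Y,X)$ and $\varepsilon(L)\to0$ as $L\to\infty$.

If $\rho>1$, this follows from $Y\hookrightarrow\ell_{1/\rho,\infty}$ with $\varepsilon(L)=CL^{-1/q'}$, because each coefficient of $f$ enters at most one entry of $c_k$. If $\rho\le1$, then $Y=b_{p_0,q_0}$ with $p_0<1\le q_0<q$, and Hölder's inequality gives $\|c_k\|_1\le L_k^{1/q-1/q_0}$. This proves the claim.

By (2) there is $E_k$ such that every $f$ in the unit ball of $Y$ is within $m_k^{-\rho}$, in $X$, of a sum of at most $E_k$ of its own wavelet terms. We now choose $N_1,L_1,N_2,L_2,\dots$ in this order, so that
$$N_k=E_k(1+H_1+\dots+H_{k-1}),\qquad \varepsilon(L_k)\le2^{-k}m_k^{-\rho}\,(2^{k+2}H_k)^{-1-\rho}. \tag{14}$$

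*Step 5. The error.* Let $m_{k-1}\le m\le m_k$ and $\|f\|_Y\le1$. At the cost of an error $4m^{-\rho}$ in $Tf$, we may assume that $f$ has at most $E_k$ terms. Put
$$h:=\sum_{i<k}\sum_nw_{i,n}^*(f)z_{i,n},\qquad z:=f+3h .$$
By (13) and (14), $\|Tf-z\|\le3m^{-\rho}$. Each $c_i$ has at most $E_k$ nonzero entries, so (12) applies to $z$. It remains to estimate $\beta_m(z,\Psi')$.

Take disjoint intervals $I_1,\dots,I_m$ and put $l_i:=\lfloor m/(2^{i+2}H_i)\rfloor$. For each $i<k$, remove from $h$ the terms belonging to the $l_i$ largest entries of $c_i$. Together the removed terms meet at most $m/4$ of the intervals. Since $m/(2^{i+2}H_i)\le l_i+1\le m$, the remainder $h'$ satisfies
$$\sum_{l=1}^m\|P_{I_l}h'\|\le6\sum_{i<k}H_i\,\varepsilon(L_i)(l_i+1)^{1-\rho}\le6m^{1-\rho}.$$
Thus $\|P_{I_l}h\|\le24m^{-\rho}$ for at least $m/2$ intervals. By Lemma 2, one of these also has $\|P_{I_l}f\|\lesssim m^{-\rho}$. Hence $\beta_m(z,\Psi')\lesssim m^{-\rho}$.

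Now (12) gives $\sigma_{3m}(Tf,\Psi')\lesssim2^km^{-\rho}$, uniformly in $k$. Since $2^k\le\omega_n$ for all $n\ge m$, the basis $T^{-1}\Psi'$ has the required property. ∎

### 4.5 Proof of Theorem 4

Under (3), relations (6) and (7) remain valid, up to constants, for the first test sequence. Lemma 3, Step 1 of 4.2.1 and Subsection 4.2.2 therefore give the lower bounds without change.

For some $\varepsilon>0$ we have
$$\|(a_\lambda(f))_{\lambda\in\nabla_j}\|_{p_0}\lesssim2^{-j\varepsilon}\|f\|_Y,\qquad j\ge0 .$$
So $Y\hookrightarrow b_{p_0,u}$ for all $u>0$. For $u<\min(1,p_0)$, the pair $(b_{p_0,u},X)$ is admissible with $\rho=1/p_0$. Subsection 4.4 uses only the sequence norm of the source space, so it gives the upper bounds for the targets of Theorems 2 and 3.

For $X=b_{1,1}$, apply Theorem 6 and Lemma 2 with $w_n=e_{\lambda_n}$ and $w_n^*=a_{\lambda_n}$, where $\lambda_n\in\nabla_n$. The displayed estimate supplies the decay of $w_n^*$. ∎

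### 4.6 Proof of Theorem 5

*Step 1. Estimate from above in (i).* Put $1/\tau:=1+s/d$, so that $\tau<\min(1,p)$. Let $f\in Y_\Omega$ have norm at most one. On level $j$ it has $\lesssim2^{jd}$ nonzero coefficients, and their $\ell_p$-norm is $\lesssim2^{-jd(1/\tau-1/p)}$. By Hölder's inequality we may assume $p\le1$. Then
$$\#\{\lambda:|a_\lambda(f)|>\varepsilon\}\lesssim\sum_{j\ge0}\min\big(2^{jd},\ \varepsilon^{-p}2^{-jd(p/\tau-1)}\big)\lesssim\varepsilon^{-\tau}.$$
Thus $Y_\Omega\hookrightarrow\ell_{\tau,\infty}\hookrightarrow\ell_1$. Apply Theorem 6, (11), and Lemma 2(i) with $v=1$.

*Step 2. Estimate from below in (i).* Let $\Psi$ be any basis of $L_1$. Take $N$ wavelets $e_1,\dots,e_N$ of one level $j$, with disjoint supports in $\Omega$ and $2^{jd}\asymp N$. Their coefficient functionals satisfy $\sum_i|a_i(f)|\le C_0\|f\|_{L_1}$. Consider
$$\Theta(n):=\operatorname{Re}\sum_{i=1}^Na_i(P_ne_i).$$
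Then $\Theta(0)=0$ and $\Theta(n)\to N$. The operator $P_n-P_{n-1}$ has rank one and norm at most $2\kappa$. Therefore
$$|\Theta(n)-\Theta(n-1)|\le C_1:=2\kappa C_0\sup_\lambda\|e_\lambda\|_{L_1}.$$
Let $N$ be the least integer exceeding $8(m+1)(1+C_1)$. There are then $8(m+1)$ successive intervals $I_l$, over each of which $\Theta$ increases by at least $1$.

Let $f_\zeta:=\sum\zeta_ie_i$ with independent random signs $\zeta_i$, and put $\xi_l:=\|P_{I_l}f_\zeta\|_{L_1}$. We have
$$1\le\operatorname{Re}\,\mathbb E\sum_i\zeta_ia_i(P_{I_l}f_\zeta)\le C_0\,\mathbb E\xi_l .$$
The Khinchin-Kahane inequality in the form of [9] states that $\mathbb E\xi_l^2\le2(\mathbb E\xi_l)^2$. By the Paley-Zygmund inequality, $\xi_l\ge1/(2C_0)$ with probability at least $1/8$. So for some choice of signs this happens for $m+1$ intervals, and (4) gives $\sigma_m(f_\zeta,\Psi)\gtrsim1$. On the other hand,
$$\|f_\zeta\|_Y\asymp2^{j(s+d-d/p)}N^{1/p}\asymp m^{1+s/d}.$$

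*Step 3. Proof of (ii).* We have $F^0_{1,q}\hookrightarrow F^0_{1,2}=h_1\hookrightarrow L_1$, see [12, 2.5.8]. For disjoint intervals, Minkowski's inequality gives
$$\sum_l\|P_{I_l}f\|_{f_{1,q}}^q\le\|f\|_{f_{1,q}}^q .$$
Hence $\beta_m(f,\Phi)\lesssim m^{-1/q}\|f\|_{f_{1,q}}$. The upper bound follows from Theorem 6, (11) and (5).

For the lower bound put $x_j:=2^{-jd}\sum_{\lambda\in D_j(0)}e_\lambda$. Then $\|\sum c_jx_j\|_{f_{1,q}}=\|c\|_q$. The functionals $\sum_{\lambda\in D_j(0)}a_\lambda$ are uniformly bounded on $L_1$ and biorthogonal to the $x_j$. So the $x_j$ are separated in $L_1$, and Lemma 3 applies with $v=q$. ∎
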